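\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\textbf{A Short Proof of Fast Rates for\\ Kernel Sums of Squares with Certificates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Woodworth, Bach and Rudi showed that sums of squares of trigonometric polynomials certify the minimum of a smooth periodic function, at a rate that improves with its smoothness. We give a short proof that never decomposes the function into smooth squares, and so needs no partition of unity and no matrix square root. It rests on one algebraic identity and on the Schur product theorem. Under the original hypotheses, it also improves the rate at bandwidth $t$ from $t^{-m}$ to $t^{-m-1}$, and to $t^{-m-2}$ after completing a square.
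\end{abstract}

\section{Introduction}

Evaluating a function at any point bounds its minimum from above. Certifying that the point is nearly optimal takes a bound from below, which is much harder to find without convexity. We consider
\[
c_* = \min_{x\in\X} f(x), \qquad \X=\R^d/\Z^d,
\]
for a smooth periodic $f$. \citet{woodworth2022} obtain lower bounds by fitting $f$, up to a constant, with a sum of squares of trigonometric polynomials of degree $t$. Their central result (Theorem~8 there) concerns functions with $m+d/2+2$ derivatives and finitely many minimizers, each with positive definite Hessian. It says that $f-c_*$ can be fitted with error $O(t^{-m})$ in the $\ell_1$ norm of the Fourier coefficients. Standard stochastic estimates then turn this into a priori and a posteriori guarantees for an algorithm (Corollary~12 there).

The proofs that we know all start by writing $f-c_*$ as a finite sum of squares of smooth functions. The original one imports this decomposition from \citet{rudi2020} and adapts it to the torus. The most direct one, due to \citet[Section~4.1]{bach2023}, builds it from a matrix square root of the Taylor remainder near the minimizer, a scalar square root elsewhere, and a partition of unity. Each factor is then shown to be smooth and is truncated.

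\paragraph{Our Contribution.}
We show that this decomposition can be dispensed with. An algebraic identity reduces the problem to a single minimizer. In that case the Fourier series of the function itself, truncated so as to keep its value and gradient at the minimizer, is already a sum of squares for large $t$. We prove this by exponentiating a separating linear form, a device that goes back to \citet{schoenberg1938} and that \citet{ozawa2016} used for sums of squares in group algebras.

The whole argument consists of Lemma~\ref{lem:main} and Theorem~\ref{thm:approx}. For completeness, Sections~\ref{sec:opt}--\ref{sec:all} also derive the algorithmic guarantees, with the original certificates and no loss in the constants (Corollary~\ref{cor:all}). That part uses standard methods.

\section{Approximating Smooth Non-Negative Functions by PSD Models}\label{sec:approx}

\paragraph{The norm.}
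For $k\in\Z^d$, let $|k|=\sum_j|k_j|$ and $e_k(x)=e^{2\pi i k^\top x}$. For a continuous function $u$ on $\X$, let $\hat u_k=\int_\X u\,\bar e_k$ and $\|u\|_F=\sum_k|\hat u_k|$. This norm is translation invariant, dominates the uniform norm, and satisfies $\|uv\|_F\le\|u\|_F\|v\|_F$. We write $u\in H^s$ when $\sum_k|k|^{2s}|\hat u_k|^2<\infty$. This Sobolev space is stable under multiplication by $C^\infty$ functions.

\paragraph{The models.}
A \emph{polynomial of degree at most $t$} is a linear combination of the entries of $\phi_t=(e_k)_{|k|\le t}$. With $n$ the number of these entries, the PSD models of bandwidth $t$ are
\[
\G_t=\{g_A=\phi_t^*A\phi_t \;:\; A\in\C^{n\times n},\ A\succeq0\}.
\]
Equivalently, they are the sums of squares $|p|^2$ of polynomials of degree at most $t$. Thus $\G_t$ is a translation invariant convex cone, and $\G_s\cdot\G_t\subseteq\G_{s+t}$. The cone is closed, because $\tr A=\int_\X g_A$ controls $A$. Since $1-\cos\theta=\frac12|e^{i\theta}-1|^2$, each term of
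\[
q(x)=\sum_{j=1}^d(1-\cos2\pi x_j)
\]
belongs to $\G_1$. The function $q$ vanishes only at $0$.

\paragraph{The Schur product theorem.}
The entrywise product of two positive semidefinite matrices is positive semidefinite \citep[Theorem~7.5.3]{horn2013}. Summing the exponential series, the entrywise exponential of a positive semidefinite matrix is positive semidefinite as well.

\subsection{Truncating a Fourier Series at a Zero}

Let $h\ge0$ be continuous, with $h(0)=0$ and $\sum_k|k|^2|\hat h_k|<\infty$. We remove from each Fourier mode its value and gradient at the origin, and truncate:
\[
r_k(x)=e_k(x)-1-i\sum_{j=1}^dk_j\sin2\pi x_j,
\qquad
h_t=\sum_{|k|\le t}\hat h_k\,r_k .
\]
As $r_{-k}=\bar r_k$, the polynomial $h_t$ is real. Both $h$ and $\nabla h$ vanish at $0$, that is, $\sum_k\hat h_k=0$ and $\sum_kk\,\hat h_k=0$. Hence $h=\sum_k\hat h_kr_k$, and $\|r_k\|_F\le3|k|$ gives
\begin{equation}\label{eq:trunc}
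\|h-h_t\|_F\le3\sum_{|k|>t}|k|\,|\hat h_k|.
\end{equation}

\begin{lemma}\label{lem:main}
For $h$ as above and any $\eps>0$, we have $h_t+\eps q\in\G_t$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
Suppose that this fails for infinitely many $t$. For each of them, separate $h_t+\eps q$ from the closed convex cone $\G_t$, in the space of real polynomials of degree at most $2t$. This gives a linear form $\Lambda_t$, non-negative on $\G_t$, with $\Lambda_t(h_t+\eps q)<0$. Extend it $\C$-linearly and put $\psi_t(k)=\Lambda_t(r_k)$ for $|k|\le 2t$.

\medskip\noindent\textbf{Step 1. Passing to a limit.}
For $|k|,|l|\le t$, apply $\Lambda_t$ to the identities
\[
2\re r_k=-|e_k-1|^2,
\qquad
r_{k+l}=r_k+r_l+(e_k-1)(e_l-1).
\]
The first gives $\re\psi_t(k)\le0$ and $\Lambda_t(|e_k-1|^2)\le2|\psi_t(k)|$. The second, with the Cauchy--Schwarz inequality $|\Lambda_t(uv)|^2\le\Lambda_t(|u|^2)\Lambda_t(|v|^2)$ for $u,v$ of degree at most $t$, then gives
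\[
|\psi_t(k+l)|^{1/2}\le|\psi_t(k)|^{1/2}+|\psi_t(l)|^{1/2}.
\]
If $\pm l$ is a coordinate vector, then $-r_l$ is one of the terms of $q$, so $|\psi_t(l)|\le\Lambda_t(q)$. By induction, $|\psi_t(k)|\le|k|^2\Lambda_t(q)$ for $|k|\le t$. In particular $\Lambda_t(q)=0$ would force $\Lambda_t(h_t+\eps q)=0$, so we may rescale to have $\Lambda_t(q)=1$.

A subsequence of $(\psi_t)$ now converges pointwise to some $\psi:\Z^d\to\C$, with $\re\psi\le0$ and $|\psi(k)|\le|k|^2$. Since $\Lambda_t(h_t)<-\eps$, dominated convergence yields
\begin{equation}\label{eq:negative}
\sum_k\hat h_k\,\psi(k)\le-\eps .
\end{equation}

\noindent\textbf{Step 2. Exponentiating.}
Let $\tau>0$. For $|k|,|l|\le t$, the definition of $r_{k-l}$ reads
\[
\psi_t(k-l)=\gamma_k+\Lambda_t(e_k\bar e_l)+\bar\gamma_l,
\qquad
\gamma_k=-\tfrac12\Lambda_t(1)-i\sum_jk_j\Lambda_t(\sin2\pi x_j).
\]
The matrix $[\Lambda_t(e_k\bar e_l)]$ is positive semidefinite. By Schur's theorem, so is $[e^{\tau\psi_t(k-l)}]$. In the limit, so is $[e^{\tau\psi(k-l)}]$ on any finite set of indices. The same holds for $[\hat h_{k-l}]=[\int_\X h\,\bar e_ke_l]$, because $h\ge0$. By Schur's theorem again, the summable sequence $y_k=\hat h_ke^{\tau\psi(k)}$ therefore satisfies
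\[
\sum_ky_k=\lim_{J\to\infty}J^{-d}\sum_{k,l\in\{1,\dots,J\}^d}y_{k-l}\ \ge\ 0 .
\]
Subtracting $\sum_k\hat h_k=0$ and dividing by $\tau$, we get
\[
0\ \le\ \sum_k\hat h_k\,\frac{e^{\tau\psi(k)}-1}{\tau}\ \xrightarrow[\ \tau\to0\ ]{}\ \sum_k\hat h_k\,\psi(k).
\]
The convergence is dominated by $|k|^2|\hat h_k|$, since $|e^z-1|\le|z|$ when $\re z\le0$. This contradicts~\eqref{eq:negative}.
\end{proof}

\subsection{The Approximation Rate and the Resulting Lower Bound}

Lemma~\ref{lem:main} asks nothing of the Hessian of $h$ or of its other zeros. We can therefore use a single function $h$ for all the minimizers of $f$.

\begin{theorem}\label{thm:approx}
Let $m>0$ and $f\in H^{m+d/2+2}$. Suppose that $f$ has finitely many global minimizers in $\X$, each with positive definite Hessian. There is a constant $C_f$, depending only on $f,m,d$, such that for all $t\ge1$,
\[
\min_{g\in\G_t}\|f-c_*-g\|_F\le C_f\,t^{-m-1}.
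\]
\end{theorem}

\begin{proof}
Let $a,b$ range over the $N$ minimizers, and put
\[
q_a=q(\cdot-a),\qquad Q=\prod_aq_a,\qquad w_a=\prod_{b\ne a}q_b\in\G_{N-1}.
\]
Near a minimizer $a$, we have $Q(x)=O(\|x-a\|^2)$, while $f(x)-c_*$ is at least a positive multiple of $\|x-a\|^2$. Away from the minimizers, $f-c_*$ has a positive lower bound. So $f-c_*\ge N\eps Q$ for some $\eps>0$. Since $\sum_aw_a>0$ everywhere and $w_aq_a=Q$, we can write
\begin{equation}\label{eq:identity}
f-c_*=\sum_aw_a\,(h+\eps q_a),
\qquad
h=\frac{f-c_*-N\eps Q}{\sum_aw_a}.
\end{equation}
The function $h$ is non-negative, vanishes at every $a$, and lies in $H^s$ for $s=m+d/2+2$. By Cauchy--Schwarz, for $j=0,1,2$,
\begin{equation}\label{eq:tail}
\sum_{|k|>t}|k|^j|\hat h_k|
\le\Big(\sum_k|k|^{2s}|\hat h_k|^2\Big)^{1/2}\Big(\sum_{|k|>t}|k|^{2j-2s}\Big)^{1/2}
=O(t^{j-m-2}).
\end{equation}
Thus Lemma~\ref{lem:main} applies to $h(\cdot+a)$. By \eqref{eq:trunc} and \eqref{eq:tail}, each $h+\eps q_a$ is within $O(t^{-m-1})$ of $\G_t$. By \eqref{eq:identity}, $f-c_*$ is then within $O(t^{-m-1})$ of $\G_{t+N-1}$. This proves the claim for large $t$. For the finitely many other values, take $g=0$ and enlarge $C_f$.
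\end{proof}

This contains Theorem~8 of \citet{woodworth2022}, which assumes $f\in C^s$ for $s=m+d/2+2$ and concludes with $t^{-m}$. For integer $s$, Parseval's identity gives $C^s\subseteq H^s$. For fractional $s$, the H\"older class $C^s$ lies in $H^{s'}$ for all $s'<s$, and it suffices to apply Theorem~\ref{thm:approx} with any positive $m'\in(m-1,m)$.

We now pass to the lower bound on $c_*$ that the algorithm aims for,
\[
\bar c=\max_{A\succeq0}V(A),
\qquad
V(A)=\max_{c\in\R}\big(c-\|f-c-g_A\|_F\big)=\hat f_0-\tr A-\sum_{k\ne0}\big|\hat f_k-(\widehat{g_A})_k\big|.
\]
The maximum over $A$ is attained, since $V$ is continuous and $V(A)\le\hat f_0-\tr A$.

\begin{corollary}\label{cor:gap}
Under the hypotheses of Theorem~\ref{thm:approx}, $\;0\le c_*-\bar c\le C_f\,t^{-m-1}$ for all $t\ge1$.
\end{corollary}

\begin{proof}
For all $x$, we have $c-\|f-c-g_A\|_F\le f(x)-g_A(x)\le f(x)$, so $\bar c\le c_*$. For the other inequality, take $c=c_*$ and use Theorem~\ref{thm:approx}.
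\end{proof}

\section{Maximizing the Lower Bound}\label{sec:opt}

We recall the algorithm of \citet{woodworth2022}. For matrices, $\|\cdot\|$ denotes the Frobenius norm. Let $M^{(k)}$ be the $k$-th Fourier coefficient of $\phi_t\phi_t^*$, so that $(\widehat{g_A})_k=\tr(AM^{(k)})$. Define\footnote{The absolute values in $\mu_k$ are not printed in the original. They are needed for positivity when $d$ is even.}
\[
\sigma_k=\|M^{(k)}\|,\qquad
\mu_k=\Big(1+\sum_{j=1}^d|2\pi k_j|^{d+1}\Big)^{-1},\qquad
S=\sum_k\sigma_k,\qquad
\Gamma=S+\sum_k\mu_k .
\]
Counting lattice points (Appendix~\ref{app:weights}) shows that
\begin{equation}\label{eq:weights}
6\le1+S\le\Gamma\le2+S,
\qquad
\sqrt{d+1}\;\Gamma\le8^dnt^d .
\end{equation}
Frequencies are drawn with probabilities $\pi_k=(\sigma_k+\mu_k)/\Gamma$. Then $V(A)=\E_{k\sim\pi}L_k(A)$, where
\[
L_0(A)=\frac{\hat f_0-\tr A}{\pi_0},
\qquad
L_k(A)=-\frac{|\hat f_k-\tr(AM^{(k)})|}{\pi_k}\quad(k\ne0).
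\]
Let $R$ bound the norm of some maximizer $A_*$ of $V$, and let $\Pi$ be the projection onto $\{A\succeq0:\|A\|\le R\}$. With independent $k_i\sim\pi$, and with $\nabla$ denoting a supergradient, the algorithm is
\[
A_0=0,\qquad A_{i+1}=\Pi\big(A_i+\eta\nabla L_{k_i}(A_i)\big),\qquad \bar A_T=\frac1T\sum_{i=1}^TA_i .
\]

\begin{theorem}\label{thm:opt}
Let $\eta=R/(\Gamma\sqrt T)$ and $\delta\in(0,1)$. Then $\|\bar A_T\|\le R$ and, with probability at least $1-\delta$,
\[
V(\bar A_T)\ge\bar c-\frac{7R\,\Gamma\log(2/\delta)}{\sqrt T}.
\]
\end{theorem}

This is the usual analysis of projected stochastic gradient methods \citep[see][]{nemirovski2009}. It is written out in Appendix~\ref{app:opt}.

\section{Evaluating the Certificate}\label{sec:cert}

The value $V(A)$ is an infinite sum, which can be sampled or truncated. Suppose that $f\in C^{d+1}$, and let\footnote{We include the order $p=0$, as Appendix~B of \citet{woodworth2022} does. Their Theorem~11 omits it, but the sampling error depends on $\hat f_0$.}
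\[
\beta=\sqrt{d+1}\,\|f\|_{C^{d+1}},
\qquad
\|f\|_{C^{d+1}}=\max_{1\le j\le d}\ \max_{0\le p\le d+1}\|\partial_j^pf\|_\infty .
\]
Given $K\ge1$ and $\delta\in(0,1)$, put $\kappa=\sqrt{2\log(2/\delta)/K}$ and draw fresh independent samples $l_1,\dots,l_K\sim\pi$. The two certificates are
\begin{align*}
\hat c_{1-\delta}(A)&=\frac1K\sum_{i=1}^KL_{l_i}(A)-(1+S)(\beta+\|A\|)\,\kappa,\\
\hat c_1(A)&=\sum_{|k|\le K}\pi_kL_k(A)-\sum_{|k|>K}\big(|\hat f_k|+\sigma_k\|A\|\big).
\end{align*}

\begin{theorem}\label{thm:cert}
For every $A\succeq0$, we have $\hat c_1(A)\le V(A)$ and, with probability at least $1-\delta$,
\[
V(A)\ \ge\ \hat c_{1-\delta}(A)\ \ge\ V(A)-2\cdot8^dnt^d\,(\beta+\|A\|)\,\kappa .
\]
\end{theorem}

The proof, in Appendix~\ref{app:cert}, uses one concentration inequality for each side.

\section{The Combined Guarantees}\label{sec:all}

Adding the approximation, optimization and estimation errors gives the final statement.

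\begin{corollary}\label{cor:all}
Let $f\in C^{d+1}$ satisfy the hypotheses of Theorem~\ref{thm:approx}, let $\bar A_T$ be as in Theorem~\ref{thm:opt}, and let $\delta\in(0,1)$. A priori, with probability at least $1-2\delta$,
\[
c_*\ge\hat c_{1-\delta}(\bar A_T)\ge c_*-C_f\,t^{-m-1}
-8^dnt^d\bigg(\frac{7R\log(2/\delta)}{\sqrt T}+\frac{2(\beta+R)\sqrt{2\log(2/\delta)}}{\sqrt K}\bigg).
\]
A posteriori, for any $x\in\X$ and $A\succeq0$, the inequalities $f(x)\ge c_*\ge\hat c_1(A)$ always hold, and $f(x)\ge c_*\ge\hat c_{1-\delta}(A)$ holds with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The a posteriori claims follow from Theorem~\ref{thm:cert} and $V(A)\le\bar c\le c_*$. For the a priori claim, apply Theorem~\ref{thm:cert} conditionally on $\bar A_T$. Then use Theorem~\ref{thm:opt} with \eqref{eq:weights}, Corollary~\ref{cor:gap}, and a union bound.
\end{proof}

Corollary~12 of \citet{woodworth2022} has $t^{-m}$ in place of $t^{-m-1}$, and $20$ in place of $7$. It assumes $f\in C^{m+d/2+2}$ with $m>d/2$, which implies $f\in C^{d+1}$. It therefore follows from Corollary~\ref{cor:all}.

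\section{Discussion}

\paragraph{The optimal exponent.}
Completing a square gains one more power of $t$. In the proof of Theorem~\ref{thm:approx}, translate so that $a=0$, and note that
\[
h-h_t=\sum_{|k|>t}\hat h_k(e_k-1)+\sum_jv_j\sin2\pi x_j,
\qquad
v=-i\sum_{|k|>t}k\,\hat h_k\in\R^d .
\]
For large $t$, the function
\[
g=\Big(h_t+\frac\eps2\,q\Big)+\frac1\eps\sum_j\big|e^{i\pi x_j}(\eps\sin\pi x_j+v_j\cos\pi x_j)\big|^2
\]
lies in $\G_t$, by Lemma~\ref{lem:main} and because the last sum is in $\G_1$. Expanding the squares gives
\[
h+\eps q-g=\sum_{|k|>t}\hat h_k(e_k-1)-\frac1\eps\sum_jv_j^2\cos^2\pi x_j .
\]
By \eqref{eq:tail}, this has norm $O(t^{-m-2})+O(t^{-2m-2})$. So Theorem~\ref{thm:approx} and both corollaries hold with $t^{-m-2}$.

No larger exponent is possible in Theorem~\ref{thm:approx}. For any $\xi>0$, the function
\[
f(x)=\sum_{k\ne0}|k|^{-m-d-2-\xi}\,(1-\cos2\pi k^\top x)
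\]
satisfies its hypotheses. The frequencies $|k|>2t$, which are absent from $\G_t$, contribute an error of order $t^{-m-2-\xi}$.

\paragraph{Origin of the ideas.}
If $\Lambda_t$ were integration against a non-negative measure, then $e^{\tau\psi_t}$ would be the characteristic function of a compound Poisson process with drift. Step~2 would then say that the expectation of $h$ cannot decrease when the process starts at a minimizer. The calculation needs only positive semidefiniteness, which is the principle of \citet{schoenberg1938}. The subadditivity of $|\psi|^{1/2}$ in Step~1 is classical in the same theory \citep[Section~7]{berg1975}.

The closest precedent for Lemma~\ref{lem:main} comes from group algebras, where $q$ is a multiple of the Laplacian of $\Z^d$. \citet{netzer2013} and \citet{ozawa2016} use the Laplacian as an order unit for sums of squares in the augmentation ideal, and Ozawa combines this with separation and Schoenberg's theorem. For $\Z^d$, his argument covers even polynomials $h$. What we add is the sine correction for general $h$, the treatment of infinite series with control of the degree, and the reduction~\eqref{eq:identity}.

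\paragraph{Comparison to previous proofs.}
The route of \citet{rudi2020}, \citet{woodworth2022} and \citet{bach2023}, recently adapted by \citet{baldi2026}, has four ingredients that are absent here. These are a smooth partition of unity by squares, the regularity of a matrix-valued Taylor remainder, the regularity of scalar and matrix square roots, and an approximation theorem for sums of smooth squares. The second is where two derivatives are lost. In our proof, the Hessian serves only to give the scalar inequality $f-c_*\ge N\eps Q$, and higher smoothness enters only through the tail bound \eqref{eq:tail}, which the earlier route needs as well.

The earlier route does give more in one respect. It is constructive, and \citet{bach2023} extract explicit constants from it, whereas the threshold in Lemma~\ref{lem:main} comes from compactness.

For polynomial objectives, exact representations under Hessian conditions are due to \citet{marshall2006} and \citet{nie2014}, and \citet{huang2026} bounds their degree through a matrix Positivstellensatz. None of these results is used here.

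\appendix

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We use the martingale form of the inequality of \citet{hoeffding1963}. If $X_1,\dots,X_T$ are adapted real random variables with $|X_i|\le B$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:hoeffding}
\sum_{i=1}^T\big(\E[X_i\mid\text{past}]-X_i\big)\le B\sqrt{2T\log(1/\delta)} .
\end{equation}

\begin{proof}
All iterates have norm at most $R$, hence so does their average. Each $L_k$ is concave and Lipschitz with constant $\sigma_k/\pi_k\le\Gamma$. Put $X_i=L_{k_i}(A_*)-L_{k_i}(A_i)$ for $0\le i<T$. Since $\Pi$ is non-expansive,
\[
\|A_{i+1}-A_*\|^2\le\|A_i-A_*\|^2-2\eta X_i+\eta^2\Gamma^2 .
\]
Summing gives $\sum_iX_i\le R\Gamma\sqrt T$. Also, $|X_i|\le2R\Gamma$, and $X_i$ has conditional mean $\bar c-V(A_i)$. By \eqref{eq:hoeffding}, with probability at least $1-\delta$,
\[
\frac1T\sum_{i=0}^{T-1}\big(\bar c-V(A_i)\big)\le\frac{R\Gamma}{\sqrt T}\Big(1+2\sqrt{2\log(1/\delta)}\Big).
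\]
Replacing $A_0$ by $A_T$ changes the left side by at most $R\Gamma/T$. We conclude by concavity of $V$ and the bound $2+2\sqrt{2\log(1/\delta)}\le7\log(2/\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

\begin{proof}
For all $k$, we have
\begin{equation}\label{eq:Lk}
\pi_k|L_k(A)|\le|\hat f_k|+\sigma_k\|A\|,
\end{equation}
which proves $\hat c_1(A)\le V(A)$. Let $\bar L=\frac1K\sum_iL_{l_i}(A)$, and put
\[
B=(1+S)(\beta+\|A\|),\qquad B'=8^dnt^d(\beta+\|A\|)\ge B .
\]
It suffices to show that each of the events $\bar L<V(A)-B'\kappa$ and $\bar L>V(A)+B\kappa$ has probability at most $\delta/2$.

The $k$-th Fourier coefficient of $\partial_j^{d+1}f$ has modulus $|2\pi k_j|^{d+1}|\hat f_k|$. Hence $|\hat f_k|/\mu_k\le\sqrt{d+1}\,\beta$, and $|L_k(A)|\le B'$ by \eqref{eq:Lk} and \eqref{eq:weights}. So \eqref{eq:hoeffding} handles the first event.

For the second, we follow \citet{maurer2003}. As $|2\pi k_j|^{d+1}\le|2\pi k_j|^{2d+2}$, Parseval's identity gives $\sum_k|\hat f_k|^2/\mu_k\le\beta^2$. By \eqref{eq:Lk} and Minkowski's inequality,
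\[
\big(\E L_k(A)^2\big)^{1/2}\le\sqrt\Gamma\,\beta+\sqrt{\Gamma S}\,\|A\| .
\]
Moreover, $L_k(A)\le0$ for $k\ne0$, and $L_0(A)\le\Gamma|\hat f_0|/2\le\Gamma\beta/\sqrt8$. Thus $Y=\Gamma\beta/\sqrt8-L_k(A)$ is non-negative, and
\[
(\E Y^2)^{1/2}\le\big(\Gamma/\sqrt8+\sqrt\Gamma\big)\beta+\sqrt{\Gamma S}\,\|A\|\le B .
\]
The last step uses \eqref{eq:weights}, which gives $\Gamma/\sqrt8+\sqrt\Gamma\le\Gamma-1\le1+S$ and $\Gamma S\le(1+S)^2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get for all $\lambda>0$,
\[
\E\,e^{\lambda(L_k(A)-V(A))}=e^{\lambda\E Y}\,\E\,e^{-\lambda Y}\le e^{\lambda^2B^2/2}.
\]
By Chernoff's bound, the second event has probability at most $e^{-K\kappa^2/2}=\delta/2$.
\end{proof}

\section{Bounds on the Sampling Weights}\label{app:weights}

We prove \eqref{eq:weights}. The $(l,l')$ entry of $M^{(k)}$ is $1$ if $l-l'=k$, and $0$ otherwise. So $\sum_k\sigma_k^2=n^2$, each non-zero $\sigma_k$ is at least $1$, and the number of non-zero $\sigma_k$ lies between $4t+1$ and $(4t+1)^d$. With Cauchy--Schwarz, this gives $5\le S\le n(5t)^{d/2}$.

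Next, $\mu_0=1$. For $p\ge1$, at most $2d(3p)^{d-1}$ frequencies have $\max_j|k_j|=p$, and each of them has $\mu_k\le(6p)^{-d-1}$. Hence
\[
\sum_{k\ne0}\mu_k\le\frac{d\,2^{1-d}}{18}\sum_{p\ge1}p^{-2}\le1,
\]
so that $1+S\le\Gamma\le2+S$. Finally, $\sqrt{d+1}\,\Gamma\le2^{d/2}\cdot2S\le2n(10t)^{d/2}\le8^dnt^d$.

\end{document}
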